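# Unlearning Offline Linear Bandits: The Optimal Privacy–Utility Trade-off for Every Arm Set

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm that satisfies $(\varepsilon,\delta)$-unlearning may keep part of the statistical value of the deleted data. We determine how much it can keep in offline decision making with linear rewards and Gaussian noise. For every finite arm set, every fixed design and every reward-independent request, the minimax sub-optimality is governed by one geometric quantity: the smallest Gaussian width obtainable by cutting the arms into $e^\varepsilon$ cells. In other words, a budget $\varepsilon$ removes the first $\log_2\varepsilon$ levels of the generic chaining bound for retraining. A polynomial-time algorithm with $\delta=0$, which stores only the least-squares statistics, matches every $(\varepsilon,\delta)$-unlearning algorithm up to a constant once its budget is multiplied by any fixed factor above 2. The factor 2 in the characterization is optimal. The lower bound takes the worst case over known per-arm baseline rewards, and rests on a dimension-free isolation inequality for Gaussian processes. We also obtain the exact exponent $e^{-2\varepsilon/d}$ in dimension $d$, polynomial trade-offs for nonparametric classes, and a baseline-free version for contextual bandits with an arbitrary policy class.

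## 1 Introduction

Policies learned from logged data must be updated when the owners of some records withdraw them. The safe response is *rollback*, which recomputes the decision from the retained records. Rollback can be costly in offline learning, because the withdrawn records may be the ones that covered the good actions. Approximate unlearning (Ginart et al., 2019; Sekhari et al., 2021) asks only that the new decision be hard to distinguish from one made without those records. It can therefore be more accurate than retraining.

Ye et al. (2026) began the study of this effect for offline multi-armed bandits (MAB). They switch between rollback and a Gaussian mechanism, and prove lower bounds for deletions from one arm. Their bounds nearly meet for small $\varepsilon$, where rollback is already near-optimal. They leave open the remaining gap, lower bounds for deletions from several arms, and linear and contextual bandits.

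With structured arms, the size of a request says little about its cost. One deletion affects many arms at once, and the damage depends on the geometry of the arm set as seen by the retained data. We address two questions. (1) Given an arm set, a design and a request, what sub-optimality does a budget $\varepsilon$ allow? (2) Is one mechanism optimal for all such problems?

**Table 1.** Minimax sub-optimality after unlearning, up to constants.

| Arm set | Upper bound | Lower bound |
|---|---|---|
| Arbitrary | $\Psi(\varepsilon)$ | $\Psi(\kappa\varepsilon)$, any $\kappa>2$ |
| Dimension $d\ge2$, radius $R$ (worst case) | $w+R\sqrt d\,(1+\frac\varepsilon d)^{1/2}e^{-2\varepsilon/d}$ | $w+R\sqrt d\,(1+\frac\varepsilon d)^{-2}e^{-2\varepsilon/d}$ |
| Covering radius $\asymp Kp^{-\alpha}$ with $e^p$ balls, $\alpha>\frac12$ | $w+K\varepsilon^{1/2-\alpha}$ | $w+K\varepsilon^{1/2-\alpha}$ |
| Arbitrary policy class, zero baseline | $\Psi(\varepsilon)$ | $\Psi(C\varepsilon\ln(e+\varepsilon))$ |

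*Here $\Psi(\varepsilon)=w+W(\varepsilon)+\sqrt{1+\varepsilon}\,e^{-\varepsilon}w'$. The Gaussian widths $w$ and $w'$ are the optimal rates on the full and retained data, and $W$ is the partition width defined in Section 3. Upper bounds use $\delta=0$. Lower bounds allow $\delta\le1/4$.*

**Our contributions.**

*Problem formulation.* We extend the fixed-sample model of Ye et al. to arbitrary features and designs. The extension includes multi-source MAB, linear bandits, combinatorial semi-bandits, and contextual bandits with a policy class and a known context distribution.

*Algorithms and theoretical results.* We answer both questions problem by problem, with constants independent of the dimension, the arms, the design and the request (Theorem 3.1). The optimal mechanism adds no noise to any estimate. The retained data nominate at most $e^\varepsilon$ arms, and the full data choose among the nominees. Table 1 lists the consequences.

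*Lower-bound technique.* The usual packing argument fails for linear rewards, since two distant arms can both be nearly optimal. We show that on any $M$ separated arms there is a Gaussian prior under which no arm is nearly optimal with probability much above $M^{-1/2}$ (Lemma 3.7).

### 1.1 Related Work

**Machine unlearning.** Apart from Ye et al., the closest work is Regehr et al. (2026). For smooth strongly convex losses with $k$ adversarial deletions from $N$ samples, they obtain the rate $1/N+(k/N)^2e^{-2\varepsilon/(d+2)}$ up to a condition number, and show that $\delta>0$ does not help. Their rate is a worst case over losses and depends on the geometry only through $d$. Ours holds for each arm set and design, but concerns reward-independent requests, so neither result implies the other. Our randomization is a discrete relative of their core-swap mechanism, in which the empty-request run reserves mass for the possible unlearned outputs. Nguyen-Tang and Arora (2026) study exact unlearning in reinforcement learning.

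**Learning for offline bandits.** Minimax rates under coverage assumptions appear in Rashidinejad et al. (2021) and Li et al. (2022). Chandak et al. (2026) give Gaussian-width bounds for offline-to-online linear bandits. These works do not consider deletion.

**Differential privacy.** Packing lower bounds go back to Hardt and Talwar (2010). Building candidates from unprotected data and selecting with protected data is familiar from learning with public samples (Alon et al., 2019).

**Gaussian processes.** We use the majorizing measure theorem (Talagrand, 2021) and the truncated chaining functional of Dirksen (2015). Alonso-Gutiérrez et al. (2021) applied the functional Blaschke–Santaló inequality to the Wills functional, and inequality (3) below is a weighted form of their computation. See also Mourtada (2026) for the link between that functional and small-ball probabilities. Ota (2026) bounds the diameter of the set of near-maximizers, and Shen (2026) bounds its cardinality under conditions on the covariance. Lemma 3.7 instead controls each index's chance of being a near-maximizer, assuming only separation.

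## 2 Preliminaries

### 2.1 Learning for Offline Linear Bandits

**Offline dataset.** The arm set $\mathcal A$ is finite. Arm $a$ has a known feature $\phi(a)\in\mathbb R^d$ and a known *baseline* $b(a)\in\mathbb R$, such as the negative of its cost. Its mean reward is
$$\mu(a)=b(a)+\langle\theta,\phi(a)\rangle,$$
where $\theta\in\mathbb R^d$ is unknown. The dataset is $D=\{(x_i,r_i)\}_{i=1}^N$. The design points $x_i\in\mathbb R^d$ are fixed, and the rewards $r_i\sim\mathcal N(\langle\theta,x_i\rangle,1)$ are independent. MAB is the case where the features and design points are coordinate vectors.

**Performance metric.** Let $a^*$ maximize $\mu$, and let $\operatorname{gap}(a)=\mu(a^*)-\mu(a)$. The sub-optimality of an algorithm is the expected gap of its output. Ties are always broken by a fixed order on $\mathcal A$.

### 2.2 Unlearning for Offline Linear Bandits

As in Ye et al., the request $U\subseteq D$ is chosen independently of the rewards, so we treat its index set as fixed. Let $D'=D\setminus U$. Let $\Lambda$ and $\Lambda'$ be the matrices $\sum x_ix_i^\top$ over $D$ and $D'$, and assume that $\Lambda'$ is invertible. A learner $\pi$ stores a statistic $T(D)$, which the unlearner $\pi'$ may read.

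**Definition 2.1** ($(\varepsilon,\delta)$-unlearning; Sekhari et al., 2021). Let $\hat a'=\pi'(U,\pi(D),T(D))$ and $\hat a_\emptyset=\pi'(\emptyset,\pi(D'),T(D'))$. The pair $(\pi,\pi')$ is $(\varepsilon,\delta)$-UL if, for all reward values and all $A\subseteq\mathcal A$,
$$\Pr[\hat a'\in A]\le e^\varepsilon\Pr[\hat a_\emptyset\in A]+\delta,\qquad \Pr[\hat a_\emptyset\in A]\le e^\varepsilon\Pr[\hat a'\in A]+\delta .$$

In our lower bounds, storage is unlimited, and the empty-request run may know the whole design and the deleted indices. It may not see the deleted rewards. The algorithms of Ye et al. also let that run read $\pi(D)$. We exclude this, as their lower-bound proofs do, because otherwise returning $\pi(D)$ would be $(0,0)$-UL.

For a given arm set, design and request, define
$$\mathrm{SubOpt}(\varepsilon,\delta)=\sup_b\ \inf_{(\pi,\pi'):\,(\varepsilon,\delta)\text{-UL}}\ \sup_\theta\ \mathbb E[\operatorname{gap}(\hat a')].$$
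Write $\mathrm{SubOpt}_0$ for the same quantity with $b=0$. The two coincide when the features are affinely independent, as in MAB, because $b$ can then be absorbed into $\theta$. Section 3.3.3 treats $\mathrm{SubOpt}_0$ beyond this case.

## 3 Our Results

We first state the characterization. Sections 3.1 and 3.2 give its two halves, and Section 3.3 derives extensions. All proofs are in Appendix A.

**Notations.** Let $\hat\mu$ and $\hat\mu'$ be the least-squares estimates of $\mu$ from $D$ and $D'$. Let $g\sim\mathcal N(0,I_d)$ and $t_a=\Lambda'^{-1/2}\phi(a)$. Distances between arms always mean $\|t_a-t_{a'}\|$, and $\Delta$ is the diameter of $\mathcal A$. Define the Gaussian widths
$$w=\mathbb E\max_{a\in\mathcal A}\langle g,\Lambda^{-1/2}\phi(a)\rangle,\qquad w'(B)=\mathbb E\max_{a\in B}\langle g,t_a\rangle,\qquad w'=w'(\mathcal A).$$
Our learner returns $\arg\max\hat\mu$, and rollback returns $\bar a=\arg\max\hat\mu'$. Their sub-optimalities are at most $2w$ and $2w'$.

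The *partition width* is
$$W(p)=\min\Big\{\max_{j}w'(B_j):\ B_1,\dots,B_L\text{ partition }\mathcal A,\ L\le e^p\Big\},$$
and we set
$$\Psi(\varepsilon)=w+W(\varepsilon)+\sqrt{1+\varepsilon}\,e^{-\varepsilon}w'.$$
The letters $c$ and $C$ denote positive universal constants.

**Theorem 3.1.** For every $\kappa>2$ there is $c_\kappa>0$ such that, for every arm set, design and request, every $\varepsilon\ge0$ and every $\delta\le1/4$,
$$c_\kappa\Psi(\kappa\varepsilon)\le \mathrm{SubOpt}(\varepsilon,\delta)\le \mathrm{SubOpt}(\varepsilon,0)\le13\,\Psi(\varepsilon).$$
Both budget factors are optimal. No such lower bound holds for any $\kappa<2$, and no upper bound of the form $C_\kappa\Psi(\kappa\varepsilon)$ holds for any $\kappa>1$.

**Remark 3.2.** Suppose that $a^*$ is promised to lie in a known set $\mathcal C$, as under the coverage condition $N(a^*)\ge N_*$ of Ye et al. Then the theorem holds with $\mathcal C$ in place of $\mathcal A$. For the upper bound, run the algorithm on $\mathcal C$. For the lower bound, use the restriction argument of Appendix A.3.

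### 3.1 Unlearning Algorithms and Upper Bounds

Algorithm 1 performs rollback inside each cell of a partition and uses the full data to compare the cell winners.

> **Algorithm 1: Shortlist unlearning**
>
> **Input:** a request $U$, possibly empty; the statistic $T(D)=(\Lambda,\sum_i r_ix_i)$; a budget $\varepsilon$.
>
> 1. Subtract $U$ from $T(D)$, and compute $\Lambda'$, $\hat\mu'$ and $\bar a$.
> 2. Using only the points $t_a$, partition $\mathcal A$ into $L\le e^\varepsilon$ cells $B_1,\dots,B_L$. Let $S_0$ consist of the maximizer of $\hat\mu'$ in each cell.
> 3. Set $\tau=(2+6\sqrt\varepsilon)w'$ and $S=\{a\in S_0:\hat\mu'(a)\ge\hat\mu'(\bar a)-\tau\}$.
> 4. Let $Q$ put mass $e^{-\varepsilon}$ on each arm of $S\setminus\{\bar a\}$ and the remaining mass on $\bar a$.
> 5. Set $\hat s=\arg\max_{a\in S}\hat\mu(a)$.
>
> **Output:** if $U=\emptyset$, a draw from $Q$. Otherwise, $\hat s$ with probability $1-e^{-\varepsilon}$ and a draw from $Q$ with probability $e^{-\varepsilon}$.

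**Theorem 3.3.** Algorithm 1 is $(\varepsilon,0)$-UL. For all $b$ and $\theta$ and every nonempty request,
$$\mathbb E[\operatorname{gap}(\hat a')]\le2w+2\max_jw'(B_j)+13\sqrt{1+\varepsilon}\,e^{-\varepsilon}w',\qquad \mathbb E[\operatorname{gap}(\hat a_\emptyset)]\le2w'+Le^{-\varepsilon}\tau .$$

**Remark 3.4.** The algorithm stores $O(d^2)$ numbers. If $L\le e^\varepsilon/\sqrt{1+\varepsilon}$, the empty-request run is itself a rate-optimal learner on $D'$, a property advocated by Regehr et al. (2026). Replacing $w'$ in Step 3 by a constant-factor overestimate changes only the constants. Such an estimate is computable in deterministic polynomial time (Meka, 2015).

### 3.2 Lower Bounds

The *farthest-point partition* with $L$ cells (Gonzalez, 1985) starts from one arm and repeatedly adds the arm farthest from the current centers. It stops at $L$ centers, or earlier if every arm is at distance zero from a center. Each arm is then assigned to its nearest center.

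**Theorem 3.5.** Let $\varepsilon\ge0$, $\delta\le1/4$, $\eta\in(0,1]$ and $p\ge(2+\eta)(\varepsilon+2)$. Then
$$\mathrm{SubOpt}(\varepsilon,\delta)\ge10^{-7}\max\{w,\ e^{-\varepsilon}w',\ \eta^2W(p)\}.$$
The bound remains true with $W(p)$ replaced by the largest cell width of the farthest-point partition with $\lfloor e^p\rfloor$ cells.

**Corollary 3.6.** Fix $\kappa>2$. With budget $\kappa\varepsilon$ and the farthest-point partition with $\lfloor e^{\kappa\varepsilon}\rfloor$ cells, Algorithm 1 has sub-optimality at most $C_\kappa\,\mathrm{SubOpt}(\varepsilon,\delta)$ for every problem with a nonempty request and every $\delta\le1/4$. With the estimate of Remark 3.4, it runs in time polynomial in $|\mathcal A|$, $d$ and $|U|$.

The main ingredient is the following inequality. It involves neither the dimension nor the diameter.

**Lemma 3.7 (Isolation).** Let $t_1,\dots,t_M\in\mathbb R^d$, with $M\ge2$, have pairwise distances at least $u>0$. Let $\lambda=4\sqrt{\ln M}/u$. For $\beta\in\mathbb R^M$, put
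$$f(x)=\max_i\big(\beta_i+\langle x,t_i\rangle\big),\qquad \ell_j(x)=f(x)-\beta_j-\langle x,t_j\rangle .$$
Then for every $\beta$,
$$\sum_{j=1}^M\Big(\mathbb E\,e^{-\lambda\ell_j(g)}\Big)^2\le2 .$$
Moreover, there is a $\beta$ for which $\mathbb E\,e^{-\lambda\ell_j(g)}\le\sqrt{2/M}$ for all $j$.

**Remark 3.8.** The proof of Theorem 3.5 has two steps. First, Lemma 3.7 and hypercontractivity show that a small sub-optimality forces the arms to be covered by about $e^{2\varepsilon}$ small balls. Second, the budget is useless inside a small ball, so each ball must have small width. The second step also shows that rollback is rate-optimal whenever $\varepsilon+3\le(w'/(26\Delta))^2$.

### 3.3 Extensions

**3.3.1 The Exact Exponent in Dimension $d$.** In low dimension, a shortlist adapted to the retained rewards improves on a partition. Our construction adapts Dudley's (1974) approximation of convex bodies by polytopes.

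**Theorem 3.9.** Let $d\ge2$ and $\max_a\|t_a\|\le R$. Then
$$\mathrm{SubOpt}(\varepsilon,0)\le2w+CR\sqrt d\,(1+\varepsilon/d)^{1/2}e^{-2\varepsilon/d}.$$
If $\{t_a\}$ is a sufficiently fine net of the ball of radius $R$, then for $\delta\le1/4$,
$$\mathrm{SubOpt}(\varepsilon,\delta)\ge cR\sqrt d\,(1+\varepsilon/d)^{-2}e^{-2\varepsilon/d}.$$

**3.3.2 Chaining and Nonparametric Classes.** For an integer $j\ge0$, let
$$\gamma_{2,j}=\inf\ \max_{a}\sum_{i\ge j}2^{i/2}\operatorname{dist}(t_a,T_i),$$
where the infimum is over sets $T_i\subset\mathbb R^d$ with $|T_i|\le2^{2^i}$. The rate $w'$ of rollback is comparable to the complete chaining sum. The next result shows that unlearning pays only for its tail.

**Theorem 3.10.** For all $j\ge0$, $\ c\,\gamma_{2,j+1}\le W(2^j\ln2)\le C\gamma_{2,j}$.

Let $\operatorname{rad}(p)$ be the smallest radius at which at most $e^p$ balls cover $\{t_a\}$.

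**Corollary 3.11.** Let $\alpha>1/2$. Suppose that $\operatorname{rad}(p)\le K(1+p)^{-\alpha}$ for all $p\ge0$, and $\operatorname{rad}(p)\ge c_0K(1+p)^{-\alpha}$ for $p\le p_0$. Then for $1\le\varepsilon\le p_0/12$ and $\delta\le1/4$,
$$\mathrm{SubOpt}(\varepsilon,\delta)=\Theta\big(w+K\varepsilon^{1/2-\alpha}\big),$$
with constants depending only on $\alpha$ and $c_0$.

**3.3.3 Policy Classes with Zero Baseline.** Consider a contextual bandit with finitely many contexts $s$ and actions $y$, and a known context distribution $\nu$. The arms are the policies $a$ in an arbitrary class, with $\phi(a)_{s,y}=\nu(s)\mathbf 1\{a(s)=y\}$. Each record observes one pair $(s,y)$, so $\Lambda'$ is diagonal. The points $t_a$ are then vertices of a box, and hence lie on a sphere. The same holds for combinatorial semi-bandits.

**Theorem 3.12.** If the points $t_a$ lie on a sphere, then for $\varepsilon\ge0$ and $\delta\le1/4$,
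$$c\,\Psi\big(C\varepsilon\ln(e+\varepsilon)\big)\le \mathrm{SubOpt}_0(\varepsilon,\delta)\le13\,\Psi(\varepsilon).$$

**Remark 3.13.** Every problem is a limit of problems with affinely independent features: give each arm a tiny coordinate of its own. The functional $\Psi$ is continuous along this limit. Hence Theorem 3.1 also constrains every general upper bound on $\mathrm{SubOpt}_0$ that is continuous in the covariance matrices of $\hat\mu$ and $\hat\mu'$.

## 4 Conclusion and Future Work

We characterized the privacy–utility trade-off of offline linear bandit unlearning for every arm set, design and reward-independent request. The characterization is tight up to constants in the sub-optimality and an optimal factor in the budget, and one efficient mechanism attains it. Several questions remain open:

- whether the lower bound holds at the endpoint $\kappa=2$;
- whether the logarithm in Theorem 3.12 is needed;
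- what replaces the partition width for reward-dependent requests, or for offline reinforcement learning with unknown transitions.

## References

- Alon, N., Bassily, R., and Moran, S. Limits of private learning with access to public data. *NeurIPS*, 2019.
- Alonso-Gutiérrez, D., Hernández Cifre, M. A., and Yepes Nicolás, J. Further inequalities for the (generalized) Wills functional. 2021. arXiv:1912.07993.
- Artstein-Avidan, S., Klartag, B., and Milman, V. The Santaló point of a function, and a functional form of the Santaló inequality. *Mathematika*, 2004.
- Ball, K. *Isometric problems in $\ell_p$ and sections of convex sets*. PhD thesis, Cambridge, 1986.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford, 2013.
- Chandak, K., Tkachuk, V., Tan, X., and Szepesvári, C. Gaussian-width bounds for offline-to-online linear bandits. arXiv:2610.12990, 2026.
- Dirksen, S. Tail bounds via generic chaining. *Electron. J. Probab.*, 2015.
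- Dudley, R. M. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
- Ginart, A., Guan, M., Valiant, G., and Zou, J. Making AI forget you: Data deletion in machine learning. *NeurIPS*, 2019.
- Gonzalez, T. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 1985.
- Hardt, M. and Talwar, K. On the geometry of differential privacy. *STOC*, 2010.
- Li, G., Ma, C., and Srebro, N. Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. *NeurIPS*, 2022.
- Meka, R. A polynomial time approximation scheme for computing the supremum of Gaussian processes. *Ann. Appl. Probab.*, 2015.
- Mourtada, J. Quantitative characterization of Gaussian small ball probabilities. arXiv:2611.17071, 2026.
- Nelson, E. The free Markoff field. *J. Funct. Anal.*, 1973.
- Nguyen-Tang, T. and Arora, R. Exact unlearning in reinforcement learning. *ICML*, 2026.
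- Ota, H. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233, 2026.
- Pisier, G. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge, 1989.
- Rashidinejad, P., Zhu, B., Ma, C., Jiao, J., and Russell, S. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*, 2021.
- Regehr, M., Kamath, G., and Lowy, A. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527, 2026.
- Sekhari, A., Acharya, J., Kamath, G., and Suresh, A. T. Remember what you want to forget: Algorithms for machine unlearning. *NeurIPS*, 2021.
- Shen, S. Near-optimal clusters in dependent Gaussian vectors. arXiv:2612.44832, 2026.
- Talagrand, M. *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, 2021.
- Ye, Z., Wang, R., Wang, X., Liu, X., Li, S., and Hajiesmaili, M. Unlearning offline stochastic multi-armed bandits. arXiv:2605.00638, 2026.

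## A Missing Proofs in Section 3

We use five classical facts. The density of $g$ is denoted by $\varphi$.

**(F1) Gaussian concentration** (Boucheron et al., 2013). If $F$ is $K$-Lipschitz, then $\operatorname{Var}F(g)\le K^2$ and $\Pr[\pm(F(g)-\mathbb EF(g))>Kv]\le e^{-v^2/2}$. If $\Pr[g\in E]\ge1/2$, then $\Pr[\operatorname{dist}(g,E)>v]\le e^{-v^2/2}$.

**(F2) Hypercontractivity** (Nelson, 1973). Let $P_\rho F(h)=\mathbb EF(\rho h+\sqrt{1-\rho^2}\,g)$. If $1<q_1\le q_2$ and $\rho^2\le\frac{q_1-1}{q_2-1}$, then $\|P_\rho F\|_{q_2}\le\|F\|_{q_1}$ under the standard Gaussian measure.

**(F3) Functional Blaschke–Santaló inequality** (Ball, 1986; Artstein-Avidan et al., 2004). Let $\psi$ be even and convex with $0<\int e^{-\psi}<\infty$, and let $\psi^*(y)=\sup_z(\langle y,z\rangle-\psi(z))$. Then $\int e^{-\psi}\int e^{-\psi^*}\le(2\pi)^d$.

**(F4) Majorizing measures** (Talagrand, 2021). For finite $T\subset\mathbb R^d$, $\mathbb E\max_{t\in T}\langle g,t\rangle$ is within a universal factor of $\inf\max_{t\in T}\sum_{i\ge0}2^{i/2}\operatorname{dist}(t,T_i)$. The infimum is over sets with $|T_0|=1$ and $|T_i|\le2^{2^i}$.

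**(F5) Urysohn's inequality** (Pisier, 1989). If a compact set $E$ has at least the volume of a ball of radius $r$, then $\mathbb E\max_{t\in E}\langle g,t\rangle\ge r\,\mathbb E\|g\|$.

Put $\vartheta=\Lambda'^{1/2}\theta$, so that $\mu(a)=b(a)+\langle\vartheta,t_a\rangle$. The least-squares estimate of $\vartheta$ from $D'$ is $X\sim\mathcal N(\vartheta,I)$. The function
$$\operatorname{osc}(x)=\max_{a,a'}\langle x,t_a-t_{a'}\rangle$$
is $\Delta$-Lipschitz, and $\mathbb E\operatorname{osc}(g)=2w'$. Considering two arms at distance $\Delta$ gives $\Delta\le\sqrt{2\pi}\,w'$. We assume $\Delta>0$, since otherwise all gaps are known and all widths vanish. In the minimax upper bounds we assume $U\ne\emptyset$, since otherwise rollback achieves $2w$.

### A.1 Algorithms and Upper Bounds

We analyze Algorithm 1 with a general rule in Step 2.

**Lemma A.1.** Suppose that Step 2 produces, from $T(D')$ alone, a set $S_0\ni\bar a$ of at most $L\le e^\varepsilon$ arms. Then the algorithm is $(\varepsilon,0)$-UL, $\mathbb E[\operatorname{gap}(\hat a_\emptyset)]\le2w'+Le^{-\varepsilon}\tau$, and
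$$\mathbb E[\operatorname{gap}(\hat a')]\le2w+\mathbb E\min_{a\in S_0}\operatorname{gap}(a)+13\sqrt{1+\varepsilon}\,e^{-\varepsilon}w'.$$

*Proof.* Both runs compute the same $S$ and $Q$. Since $|S|\le e^\varepsilon$, we have $Q(a)\ge e^{-\varepsilon}$ for every $a\in S$, including $\bar a$. The law $Q'$ of $\hat a'$ is supported on $S$, where it satisfies $e^{-\varepsilon}Q(a)\le Q'(a)\le1\le e^\varepsilon Q(a)$. This proves $(\varepsilon,0)$-UL.

Let $O=\max(\hat\mu-\mu)-\min(\hat\mu-\mu)$, and define $O'=\operatorname{osc}(X-\vartheta)$, the same quantity for $\hat\mu'$. Then $\mathbb EO=2w$ and $\mathbb EO'=2w'$. Every arm satisfies
$$\operatorname{gap}(a)\le O'+\hat\mu'(\bar a)-\hat\mu'(a).\tag{1}$$
Thus $\operatorname{gap}(\bar a)\le O'$, and $\operatorname{gap}(a)\le O'+\tau$ on $S$. This gives the bound for $\hat a_\emptyset$.

Let $s^*$ maximize $\mu$ over $S_0$. Since $\mu(s^*)\ge\mu(\bar a)$, we have $\hat\mu'(\bar a)-\hat\mu'(s^*)\le O'$. If $O'\le\tau$, then $s^*\in S$, so $\operatorname{gap}(\hat s)\le\operatorname{gap}(s^*)+O$. If $O'>\tau$, then (1) gives $\operatorname{gap}(\hat s)\le2O'$.

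By (F1), $\Pr[O'>\tau]\le e^{-2\varepsilon}$ and $\mathbb EO'^2\le(4+2\pi)w'^2$. Cauchy–Schwarz gives $\mathbb E[2O'\mathbf 1\{O'>\tau\}]\le6.5\,e^{-\varepsilon}w'$. The draw from $Q$ contributes at most $e^{-\varepsilon}(2w'+\tau)$. Finally, $10.5+6\sqrt\varepsilon\le13\sqrt{1+\varepsilon}$. ∎

*Proof of Theorem 3.3.* The cell $B$ containing $a^*$ does not depend on the rewards. Its winner has gap at most $\max_{a,a'\in B}\langle X-\vartheta,t_a-t_{a'}\rangle$, whose mean is $2w'(B)$. Apply Lemma A.1. ∎

### A.2 The Isolation Lemma

*Proof of Lemma 3.7.*

**Step 1: symmetrization.** Write two independent copies of $g$ as $x\pm z/\sqrt2$, where $x\sim\mathcal N(0,I/2)$ and $z\sim\mathcal N(0,I)$ are independent. Define
$$H_x(z)=\lambda\big[f(x+z/\sqrt2)+f(x-z/\sqrt2)-2f(x)\big].$$
This function of $z$ is even, convex and nonnegative. For every $j$,
$$\lambda\ell_j(x+z/\sqrt2)+\lambda\ell_j(x-z/\sqrt2)=2\lambda\ell_j(x)+H_x(z).$$
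Therefore
$$\sum_j\big(\mathbb Ee^{-\lambda\ell_j(g)}\big)^2=\mathbb E_x\Big[\Big(\sum_je^{-2\lambda\ell_j(x)}\Big)\,\mathbb E_ze^{-H_x(z)}\Big].\tag{2}$$

**Step 2: duality.** Fix $x$. Let $j^*$ attain $f(x)$, and put $v_j=\lambda(t_j-t_{j^*})/\sqrt2$. Bound $f(x+z/\sqrt2)$ below using the index $j$, and $f(x-z/\sqrt2)$ using the index $j^*$. This gives
$$H_x(z)\ge\langle z,v_j\rangle-\lambda\ell_j(x).$$
Hence $\psi(z)=H_x(z)+\|z\|^2/2$ satisfies $\psi^*(y)\le\lambda\ell_j(x)+\|y-v_j\|^2/2$ for every $j$. By (F3),
$$\mathbb E_ze^{-H_x(z)}\cdot\int\max_j\Big(e^{-\lambda\ell_j(x)}\varphi(y-v_j)\Big)dy\le1.\tag{3}$$

The points $v_j$ are $\sqrt{8\ln M}$-separated. A standard normal variable exceeds $\sqrt{2\ln M}$ with probability at most $1/(2M)$. By a union bound, $\mathcal N(v_j,I)$ gives mass at least $1/2$ to the Voronoi cell of $v_j$. The integral in (3) is therefore at least
$$\tfrac12\sum_je^{-\lambda\ell_j(x)}\ge\tfrac12\sum_je^{-2\lambda\ell_j(x)},$$
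where we used $\ell_j\ge0$. So the bracket in (2) is at most 2 for every $x$. This proves the first claim.

**Step 3: balancing.** For $\omega$ in the probability simplex, let
$$F_j(\omega)=\mathbb E\frac{e^{\lambda\langle g,t_j\rangle}}{\max_i\omega_ie^{\lambda\langle g,t_i\rangle}}.$$
The denominator is at least $M^{-1}\min_ie^{\lambda\langle g,t_i\rangle}$. Hence $F_j$ is finite and positive, and it is continuous by dominated convergence.

By Brouwer's theorem, the map $\omega\mapsto\big(F_j(\omega)^{-1}/\sum_iF_i(\omega)^{-1}\big)_j$ has a fixed point. At that point all $\omega_j$ are positive, and $\omega_jF_j(\omega)$ does not depend on $j$. With $\beta_j=\lambda^{-1}\ln\omega_j$, we have $\mathbb Ee^{-\lambda\ell_j(g)}=\omega_jF_j(\omega)$. These $M$ equal numbers have squares summing to at most 2, which proves the second claim. ∎

### A.3 Lower Bounds

Fix $\delta\le1/4$ and write $V=\mathrm{SubOpt}(\varepsilon,\delta)$. We start with three observations.

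**Transfer.** Let $\vartheta$ have any prior, and let $A_\vartheta\subseteq\mathcal A$ depend on $\vartheta$. Apply Definition 2.1 conditionally on $(\vartheta,D)$ and average. This gives
$$\Pr[\hat a'\in A_\vartheta]\le e^\varepsilon\Pr[\hat a_\emptyset\in A_\vartheta]+\delta,\qquad \Pr[\hat a'\in A_\vartheta]\ge e^{-\varepsilon}\big(\Pr[\hat a_\emptyset\in A_\vartheta]-\delta\big).\tag{4}$$

**Gaussian priors.** Let $\vartheta=\vartheta_0+\sigma g$, $\rho=\sigma/\sqrt{1+\sigma^2}$ and $h=(X-\vartheta_0)/\sqrt{1+\sigma^2}$. Then
$$g=\rho h+\sqrt{1-\rho^2}\,z,\tag{5}$$
where $h$ and $z$ are independent standard Gaussian vectors. The data $D'$ are determined by $X$ and the least-squares residuals, and the residuals are independent of $(g,X)$. Hence $z$ is independent of $(h,\hat a_\emptyset)$.

**Restriction.** Let $P\subseteq\mathcal A$. Suppose that, for the arm set $P$, some baseline and prior force $\operatorname{gap}(\hat a')\ge s$ with probability at least $q$ for every UL pair. Then $V\ge sq$.

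To see this, give the other arms the baseline $-\Gamma$. With prior probability tending to 1 as $\Gamma\to\infty$, every arm outside $P$ is worse than every arm in $P$. Replace any output outside $P$ by a fixed arm of $P$. This preserves UL, and on that event it does not increase the gap. Let $\Gamma\to\infty$. The argument uses only parameters for which $a^*\in P$.

**Lemma A.2 (Separated arms).** Let $\eta\in(0,1]$. If $M\ge e^{(2+\eta)(\varepsilon+2)}$ arms have pairwise distances at least $u>0$, then $V\ge\eta^2u\sqrt{\ln M}/2304$.

*Proof.* Restrict to these arms. Take $\lambda$ and the balanced $\beta$ from Lemma 3.7. Let $\alpha=\frac{\eta}{4(2+\eta)}$, so that $\frac{\eta}{12}\le\alpha\le\frac1{12}$ and $\frac12-2\alpha=\frac1{2+\eta}$. Choose $\sigma$ with $\rho=\frac\alpha{1-\alpha}$, and note that $\sigma\ge\alpha$. Use the baseline $\sigma\beta$ and the prior $\vartheta=\sigma g$. Then $\operatorname{gap}(j)=\sigma\ell_j(g)$.

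Let $G_j=e^{-\lambda\ell_j}\in[0,1]$. Apply (5), and then (F2) with $q_1=\frac1{1-\alpha}$ and $q_2=\frac1\alpha$:
$$\mathbb E\,G_{\hat a_\emptyset}(g)\le\mathbb E\max_jP_\rho G_j(h)\le M^\alpha\max_j\|P_\rho G_j\|_{q_2}\le M^\alpha\max_j(\mathbb EG_j)^{1-\alpha}\le\sqrt2\,M^{-1/2+3\alpha/2}.$$
Put $s=\frac{\alpha\ln M}{2\lambda}=\frac{\alpha u\sqrt{\ln M}}8$. By Markov's inequality,
$$\Pr[\ell_{\hat a_\emptyset}(g)\le s]\le\sqrt2\,M^{-1/(2+\eta)}\le\sqrt2\,e^{-\varepsilon-2}.$$
By (4), $\Pr[\ell_{\hat a'}(g)\le s]\le\sqrt2e^{-2}+\frac14<\frac12$. Hence $V\ge\sigma s/2\ge\alpha^2u\sqrt{\ln M}/16$. ∎

**Lemma A.3 (Small balls).** If every arm of $B$ is within distance $R$ of an arm $a_0$, then $w'(B)\le23V+13R\sqrt{\varepsilon+3}$.

*Proof.* We may assume $R>0$. Let $s_a=t_a-t_{a_0}$, $v=\sqrt{2(\varepsilon+3)}$ and $\lambda=v/R$. Use the baseline $b(a)=-\lambda\|s_a\|^2$ and the prior $\vartheta=g$. Then
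$$\mu(a)-\mu(a_0)=Y_a(g):=\langle g,s_a\rangle-\lambda\|s_a\|^2 .$$
Let $F=\max_{a\in\mathcal A}Y_a\ge0$, and let $m_0$ be the largest median of $F(g)$.

The variable $\max_{a\in B}\langle g,s_a\rangle$ has mean $w'(B)$ and variance at most $R^2$. By Cantelli's inequality, it is at least $w'(B)-R$ with probability at least $1/2$. Thus
$$m_0\ge w'(B)-R-\lambda R^2\ge w'(B)-2vR.\tag{6}$$

Write $s=s_{\hat a_\emptyset}$. By (F1) and the independence of $z$, both of the following hold outside an event of probability $2e^{-v^2/2}$:

- $h$ is within distance $v$ of $\{F\le m_0\}$, so that $\langle h,s\rangle\le m_0+\lambda\|s\|^2+v\|s\|$;
- $\langle z,s\rangle\le v\|s\|$.

Here (5) reads $g=(h+z)/\sqrt2$. When both bounds hold,
$$Y_{\hat a_\emptyset}(g)\le\frac{m_0}{\sqrt2}+\sqrt2\,v\|s\|-\Big(1-\frac1{\sqrt2}\Big)\lambda\|s\|^2\le\frac{m_0}{\sqrt2}+2vR .$$
By (4), $Y_{\hat a'}(g)$ exceeds the right side with probability at most $2e^{-3}+\frac14<0.35$. Also, $F(g)\ge m_0$ with probability at least $1/2$. Since $\operatorname{gap}(\hat a')=F(g)-Y_{\hat a'}(g)$, we get $V\ge0.15\,(0.29\,m_0-2vR)$. With (6), this yields $w'(B)\le23V+9vR$. ∎

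**Lemma A.4 (Global terms).** $V\ge\mathrm{SubOpt}_0(\varepsilon,\delta)\ge10^{-7}\max\{w,\ e^{-\varepsilon}w'\}$.

*Proof.* Take $b=0$ and $\vartheta=\sigma g$ with $\sigma=10^{-4}$. Let $J(z)=\max_a\langle z,t_a-t_{\hat a_\emptyset}\rangle$. By (5),
$$\operatorname{gap}(\hat a_\emptyset)\ge\sigma\big[\sqrt{1-\rho^2}\,J(z)-\rho\operatorname{osc}(h)\big].$$

We claim that $\Pr[\operatorname{osc}(z)<w'/40]\le0.1$. If $\Delta\le w'/4$, then (F1) bounds this probability by $e^{-8}$. Otherwise, $\operatorname{osc}(z)\ge\Delta|\zeta|$ for a standard normal $\zeta$, and the probability is at most $\Pr[|\zeta|<0.1]\le0.1$.

We have $J(z)+J(-z)=\operatorname{osc}(z)$, and $z$ is symmetric and independent of $\hat a_\emptyset$. Hence $\Pr[J(z)\ge w'/80]\ge0.45$. By Markov's inequality, $\Pr[\operatorname{osc}(h)>20w']\le0.1$. So with probability at least $0.35$,
$$\operatorname{gap}(\hat a_\emptyset)\ge\sigma w'(0.9999/80-0.002)\ge10^{-6}w'.$$
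By the second inequality in (4), $\operatorname{gap}(\hat a')\ge10^{-6}w'$ with probability at least $0.1\,e^{-\varepsilon}$.

For the term $w$, repeat the computation with $(D,\Lambda,\hat a')$ in place of $(D',\Lambda',\hat a_\emptyset)$. No transfer is needed. ∎

*Proof of Theorem 3.5.* Lemma A.4 gives the first two terms. For the third, take the farthest-point partition with $\lfloor e^p\rfloor$ cells, and let $u$ be the largest distance from an arm to its center. If $u=0$, all cell widths vanish.

Otherwise, the centers and one farthest arm form more than $e^p$ arms with pairwise distances at least $u$. Since $p\ge\varepsilon+3$, Lemma A.2 gives $u\sqrt{\varepsilon+3}\le2304V/\eta^2$. By Lemma A.3, every cell has width at most
$$23V+13\cdot2304\,V/\eta^2\le3\cdot10^4\,V/\eta^2 .$$
The quantity $W(p)$ is at most the largest of these widths. ∎

*Proof of the inequalities in Theorem 3.1 and of Corollary 3.6.* The upper bound is Theorem 3.3 with an optimal partition.

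For the lower bound, let $\eta=\min\{1,(\kappa-2)/2\}$. Let $\overline W\ge W(\kappa\varepsilon)$ be the largest cell width of the farthest-point partition with $\lfloor e^{\kappa\varepsilon}\rfloor$ cells.

- If $\varepsilon\ge6/\eta$, then $\kappa\varepsilon\ge(2+\eta)(\varepsilon+2)$, so Theorem 3.5 gives $\overline W\le10^7V/\eta^2$.
- If $\varepsilon<6/\eta$, then $\overline W\le w'\le10^7e^{6/\eta}V$.

Moreover, $\sqrt{1+\kappa\varepsilon}\,e^{-\kappa\varepsilon}\le e^{-\kappa\varepsilon/2}\le e^{-\varepsilon}$. Hence
$$w+\overline W+\sqrt{1+\kappa\varepsilon}\,e^{-\kappa\varepsilon}w'\le C_\kappa V.$$
This proves the lower bound. Together with Theorem 3.3, it proves the corollary. ∎

### A.4 Dimension $d$ and Optimality of the Budget Factors

*Proof of Theorem 3.9.*

**Upper bound.** Let $\alpha=8e^{-\varepsilon/d}$ and $r=\sqrt d+\sqrt{8\varepsilon/d}$. Fix a Voronoi partition of the ball of radius 2 into at most $e^\varepsilon$ pieces of diameter at most $2\alpha$. One piece suffices if $\alpha\ge2$. Otherwise, the volume bound gives at most $(1+4/\alpha)^d\le e^\varepsilon$ pieces.

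For $\|v-X\|\le r$, let $a(v)$ maximize $b(a)+\langle v,t_a\rangle$, and put
$$y(v)=\frac{v-X}{r}+\frac{t_{a(v)}}R,\qquad\text{so that }\|y(v)\|\le2 .$$
For each piece that meets the range of $y$, place in $S_0$ one arm $a(v)$ with $y(v)$ in that piece. For the piece containing $y(X)$, choose $a(X)=\bar a$.

If $\|\vartheta-X\|\le r$, some $a(v)\in S_0$ has $\|y(\vartheta)-y(v)\|\le2\alpha$. Since $a(v)$ is optimal for $v$, and $4\langle x,x'\rangle\le\|x+x'\|^2$,
$$\operatorname{gap}(a(v))\le\langle\vartheta-v,\ t_{a(\vartheta)}-t_{a(v)}\rangle\le\frac{rR}4\|y(\vartheta)-y(v)\|^2\le64\,rR\,e^{-2\varepsilon/d}.$$
By (F1), the event $\|\vartheta-X\|>r$ has probability at most $e^{-4\varepsilon/d}$. On it we use $\operatorname{gap}(\bar a)\le2R\|\vartheta-X\|$. By Cauchy–Schwarz, this contributes at most $2R\sqrt d\,e^{-2\varepsilon/d}$.

Now apply Lemma A.1. Its last term is absorbed, because $w'\le R\sqrt d$, $\varepsilon\ge2\varepsilon/d$, and $\sqrt{1+x}\,e^{-x}$ is decreasing.

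**Lower bound.** Suppose that $\{t_a\}$ is a net of mesh $\zeta\le\frac12Re^{-p/d}$. For any partition into at most $e^p$ cells, the $\zeta$-neighborhoods of the cells cover the ball. So the neighborhood of some cell $B$ has at least the volume of a ball of radius $Re^{-p/d}$. Its width is $w'(B)+\zeta\,\mathbb E\|g\|$, and (F5) gives
$$W(p)\ge\tfrac12Re^{-p/d}\,\mathbb E\|g\|\ge cR\sqrt d\,e^{-p/d}.\tag{7}$$
Apply Theorem 3.5 with $\eta=(1+\varepsilon/d)^{-1}$ and $p=(2+\eta)(\varepsilon+2)\le2\varepsilon+d+6$. ∎

*Proof of the optimality claims in Theorem 3.1.* In both examples, take $\Lambda'=I$, and take $\Lambda$ so large that $w$ is negligible.

**The case $\kappa<2$.** Take a sufficiently fine net of the unit disk. Theorem 3.9 gives $\mathrm{SubOpt}(\varepsilon,0)\le C\sqrt{1+\varepsilon}\,e^{-\varepsilon}$, while (7) gives $\Psi(\kappa\varepsilon)\ge ce^{-\kappa\varepsilon/2}$. The ratio tends to 0 as $\varepsilon\to\infty$.

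**The case $\kappa>1$.** Take the arms $e_1,\dots,e_m$, with $b=0$ and $\varepsilon=\ln m-3$. Let $q=\ln m$ and $s=q^{-1/2}$, and let $\vartheta=se_j$ with $j$ uniform. Changing measure to $\vartheta=0$,
$$\Pr[\hat a_\emptyset=j]\le\frac1m\,\mathbb E\max_ie^{sg_i}\le\frac1m\big(me^{q^2s^2/2}\big)^{1/q}=\frac{e^{3/2}}m .$$
By (4), $\Pr[\hat a'=j]\le e^{-3/2}+\frac14<\frac12$, so $V\ge1/(2\sqrt{\ln m})$. For large $m$ we have $W(\kappa\varepsilon)=0$, and hence $\Psi(\kappa\varepsilon)=O((\ln m)/m)$. The ratio $V/\Psi(\kappa\varepsilon)$ is unbounded. ∎

### A.5 Chaining and Nonparametric Classes

*Proof of Theorem 3.10.* Given sets $(T_i)_{i\ge j}$, partition the arms by their nearest point in $T_j$. This gives at most $2^{2^j}$ cells. For a cell $B$ with center $t$, apply (F4) with the set $\{t\}$ at levels $i\le j$ and with $T_i$ at levels $i>j$. Since $\sum_{i\le j}2^{i/2}\le4\cdot2^{j/2}$,
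$$w'(B)\le C\max_a\sum_{i\ge j}2^{i/2}\operatorname{dist}(t_a,T_i).$$
This proves the upper bound.

Conversely, take an optimal partition into at most $2^{2^j}$ cells. For each cell $B$, take near-optimal sets $T_i^B$ from (F4). For $i\ge j$, put $T_{i+1}=\bigcup_BT_i^B$, which has at most $2^{2^j+2^i}\le2^{2^{i+1}}$ points. These sets show that $\gamma_{2,j+1}\le C\max_Bw'(B)$. ∎

*Proof of Corollary 3.11.* Optimal covers give
$$\gamma_{2,j}\le\sum_{i\ge j}2^{i/2}\operatorname{rad}(2^i\ln2)=O\big(K2^{j(1/2-\alpha)}\big),$$
and (F4) similarly gives $w'=O(K)$. Taking the largest $j$ with $2^j\ln2\le\varepsilon$, we get $\Psi(\varepsilon)=O(w+K\varepsilon^{1/2-\alpha})$.

Now take the smallest $j$ with $2^j\ln2\ge3\varepsilon$. Then $2^{j+1}\ln2\le12\varepsilon$, so
$$W(3\varepsilon)\ge c\,\gamma_{2,j+1}\ge c\,2^{(j+1)/2}\operatorname{rad}(12\varepsilon)=\Omega\big(K\varepsilon^{1/2-\alpha}\big).$$
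Apply Theorem 3.1 with $\kappa=3$. ∎

### A.6 Policy Classes with Zero Baseline

*Proof of Theorem 3.12.* The upper bound follows from Theorem 3.1. For the lower bound, write $V_0=\mathrm{SubOpt}_0(\varepsilon,\delta)$, which is positive by Lemma A.4. Translating all the points $t_a$ changes no gap and no width, so we may center the sphere at the origin. Then
$$2\langle t_{a_0},t_a-t_{a_0}\rangle=-\|t_a-t_{a_0}\|^2.\tag{8}$$
Thus, with $b=0$, the prior $\vartheta=2\lambda t_{a_0}+g$ produces exactly the gaps used in Lemma A.3. That lemma therefore holds with $V_0$ in place of $V$. It remains to replace Lemma A.2.

Let $p=\varepsilon+1$. Suppose that $M>e^{5p}$ arms $a_1,\dots,a_M$ lie within distance $R$ of an arm $a_0$ and have pairwise distances at least $u>0$. Put $\lambda=\sqrt p/R$, and let $\Pr_j$ refer to $\vartheta=\lambda t_{a_j}$ for $0\le j\le M$.

For $j\ge1$, the sets $A_j=\{a:\|t_a-t_{a_j}\|<u/2\}$ are disjoint. By (8), under $\Pr_j$ every arm outside $A_j$ has gap at least $\lambda u^2/8$. On $D'$, the likelihood ratio of $\Pr_j$ to $\Pr_0$ has second moment at most $e^{\lambda^2R^2}=e^p$. Two applications of Cauchy–Schwarz give
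$$\frac1M\sum_{j=1}^M{\Pr}_j[\hat a_\emptyset\in A_j]\le\frac{e^{p/2}}M\sum_{j=1}^M\sqrt{{\Pr}_0[\hat a_\emptyset\in A_j]}\le\frac{e^{p/2}}{\sqrt M}\le e^{-2p}.$$
By (4), the same average for $\hat a'$ is at most $e^{-2}+\frac14<\frac12$. Hence $V_0\ge\lambda u^2/16$. Equivalently, $u^2\le vR$, where $v=16V_0/\sqrt p$.

Taking maximal separated sets, we conclude that the arms in any ball of radius $R$ centered at an arm are covered by at most $e^{5p}$ balls of radius $\sqrt{vR}$ centered at arms. By Lemma A.4,
$$\Delta/v\le\sqrt{2\pi}\cdot10^7\,e^\varepsilon\sqrt p/16\le e^{15p}.$$
Start from $R=\Delta$ and iterate $J=\lceil\log_2(15p)\rceil$ times. This covers $\mathcal A$ by at most $e^{5pJ}$ balls of radius $v(\Delta/v)^{2^{-J}}\le ev$. Lemma A.3 then gives $W(5pJ)\le CV_0$.

For $\varepsilon\ge1$, we have $5pJ\le C\varepsilon\ln(e+\varepsilon)$, where we may take $C\ge2$. Lemma A.4 handles the other two terms of $\Psi$. It also handles the range $\varepsilon<1$, where $W\le w'\le10^7e\,V_0$. ∎
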